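\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nI}{n_{\mathcal I}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\toP}{\overset{\PP}{\to}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Consistency of\\ Honest Decision Trees and Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak, almost sure and uniform consistency theorems of Bladt and Lemvig for honest regression trees are derived from one elementary lemma. The error in a leaf is read off from the sign of a sum of independent variables with negative mean, and Markov's inequality is applied to that sum. No density estimator, separate bound on the number of points in a leaf, or empirical process theory is required. Uniform consistency is obtained under weaker conditions than before, and bootstrap trees are treated by the same device. Some of the original statements omit hypotheses that their proofs use. These are supplied, and counterexamples show that they cannot be dropped.
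\end{abstract}

\tableofcontents

\section{Introduction}

A regression tree \cite{CART} predicts by averaging the responses in one cell of a partition, and a random forest \cite{Breiman} averages several trees. The classical analysis of such estimators has two stages. One conditions on the covariates to bound the error in terms of the number of points in the cell, and one then shows that this number is large, with empty cells handled separately. See \cite[Chapter 6]{DGL} and \cite[Chapter 4]{GKKW}, and \cite{BDL} for forests.

For \emph{honest} trees \cite{AtheyImbens,WagerAthey}, the responses that are averaged play no part in choosing the splits. Bladt and Lemvig \cite{BL} study the case where the whole prediction sample is independent of the partition. Their main result is that a single such tree is weakly, strongly and uniformly consistent (Theorems 2.3, 2.6 and 2.7 of \cite{BL}). They write the tree as a quotient of two kernel-type estimators and prove that each converges. The almost sure statements use a fourth moment expansion, Bernstein's inequality and an expansion of cumulant generating functions. The uniform statement uses a tail bound for empirical processes over Vapnik--Chervonenkis classes \cite{Talagrand}.

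The closest later work we know is by Bettinger, Portier and Saumard. For sub-Gaussian noise and a Lipschitz regression function, they give pointwise deviation bounds in the two-stage form \cite[Theorem 1 and Corollary 2]{BPSa} and uniform bounds over Vapnik--Chervonenkis classes of cells \cite{BPSb}. Bootstrap forests are treated in \cite{BP}. These papers obtain rates, which we do not, but their noise assumption excludes heavier tails that \cite{BL} allows.

In this paper we clear the denominator before estimating anything. The average response in a nonempty leaf $L$ is at least $a+\delta$ exactly when
\[
\sum_i \ind_L(X_i)(Y_i-a-\delta)\ge 0 .
\]
By honesty the summands are independent given the leaf, and their mean is negative when $a$ is the population mean in the leaf. This has three consequences: (i) one application of Markov's inequality replaces both stages of the classical proof, and both estimators of \cite{BL}; (ii) an empty leaf gives the sum zero, so it is already covered; (iii) the bound scales with the mass of the leaf, so uniformity follows by adding over leaves. Weak consistency becomes a single use of Chebyshev's inequality. The saving is largest for uniform consistency, where we also replace the exponential moment of \cite{BL} by any moment of order above two, and Lipschitz continuity by continuity.

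The ingredients are old. Linearising a ratio is Fieller's device \cite{Fieller}, and locating an estimator by the sign of a monotone estimating function is standard in M-estimation \cite{Huber,Catoni}. Our one-sided truncation is that of Fuk and Nagaev \cite{FukNagaev}. Removing large responses by the Borel--Cantelli lemma is familiar from kernel regression \cite{MackSilverman}, as is the union bound over cells from the study of histograms. Our contribution is to combine them into a short proof of all three theorems.

Theorems 2.6(ii) and 2.7 of \cite{BL} are recovered as stated. Theorems 2.3 and 2.6(i) are false as literally stated, because each proof uses a hypothesis missing from the statement. We prove them with just those hypotheses added.

Section~\ref{sec:tree} states the three main results, Theorems~\ref{thm:weak}, \ref{thm:strong} and \ref{thm:unif}. Section~\ref{sec:boot} extends them to bootstrap trees and forests. Proofs are in Section~\ref{sec:proofs}, and Subsection~\ref{sec:treeproofs} is the entire argument for a single tree. Section~\ref{sec:disc} has closing remarks, and Appendix~\ref{sec:app} contains the counterexamples.

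\section{Consistency for a single tree}\label{sec:tree}

\subsection{Assumptions}

Let $(X,Y)$ take values in $[0,1]^d\times\mathbb R$, let $\mu(x)=\E[Y\mid X=x]$, and write $\lambda$ for Lebesgue measure. Limits are taken as $n\to\infty$.

\begin{asm}[Covariates]\label{a:cov}
The covariate $X$ has a density $f\ge\varepsilon>0$, and $\E[Y^2\mid X]\le K$ for a constant $K\ge1$.
\end{asm}

In \cite{BL}, $f$ and the conditional second moment are also assumed continuous. We do not need this.

\begin{asm}[Honesty]\label{a:hon}
The prediction sample $\mathcal I$ of the $n$th tree consists of the first $\nI$ terms of a sequence $(X_i,Y_i)_{i\ge1}$ of independent copies of $(X,Y)$. Here $\nI\le n$ is deterministic and $\nI=\Theta(n)$. The leaves form a finite partition $\mathcal P_n$ of $[0,1]^d$ into rectangles of positive volume, and $(\mathcal P_n)_{n\ge1}$ is independent of $(X_i,Y_i)_{i\ge1}$.
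\end{asm}

This is the setting of \cite{BL}. There $\mathcal P_n$ is a function of an independent randomisation $\theta$ and a splitting sample $\mathcal J$, and the two samples are enlarged separately as $n$ grows. Our series have one term per tree; to index trees by the size of the prediction sample, take $\nI=n$.

With the convention $0/0=0$, the tree predictor is
\[
T_n(x)=\frac{\sum_{i\le\nI}\ind_L(X_i)Y_i}{\sum_{i\le\nI}\ind_L(X_i)},\qquad x\in L\in\mathcal P_n .
\]
For a fixed rectangle $L$, put $\E_L[\,\cdot\,]=\E[\,\cdot\mid X\in L]$ and $\mu(L)=\E_L[Y]$. For a random leaf, these set functions are evaluated at the leaf. Since $\mu(L)$ is an average of $\mu$ over $L$,
\begin{equation}\label{eq:bias}
|\mu(L)-\mu(x)|\le\sup_{z\in L}|\mu(z)-\mu(x)| .
\end{equation}
In pointwise statements $x$ is fixed and $L_n\in\mathcal P_n$ is its leaf.

\begin{asm}[Consistency]\label{a:leaf}
(I) $\mu(L_n)\toP\mu(x)$. \quad (II) $\nI\lambda(L_n)\toP\infty$.
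\end{asm}

By \eqref{eq:bias}, condition (I) holds if $\diam L_n\toP0$ and $\mu$ is continuous at $x$, and likewise for almost sure convergence. The statements in \cite{BL} assume only $\diam L_n\toP0$, and the proofs pass from this to (I). That step can fail without continuity; see Example~\ref{ex:bias}.

\subsection{Weak consistency}

The first result gives Theorems 2.3 and 2.4 of \cite{BL}. It also shows that no hypothesis weaker than (I) would do.

\begin{thm}[Weak and $L^r$ consistency]\label{thm:weak}
Under Assumptions~\ref{a:cov} and \ref{a:hon} and condition \textup{(II)},
\[
T_n(x)-\mu(L_n)\toP0 .
\]
Hence $T_n(x)\toP\mu(x)$ if and only if \textup{(I)} holds. If $\E[|Y|^q\mid X]$ is bounded, as it is for $q=2$, this convergence also holds in $L^r$ for $1\le r<q$.
\end{thm}

\subsection{Strong consistency}

\begin{thm}[Strong consistency]\label{thm:strong}
Let Assumptions~\ref{a:cov} and \ref{a:hon} hold, and let $\mu(L_n)\to\mu(x)$ a.s. Then $T_n(x)\to\mu(x)$ a.s.\ in each of the following cases, where the conditions on the leaves are to hold a.s.
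\begin{enumerate}
\item[(i)] $\sup_n\E_{L_n}[Y^4]<\infty$ and $\sum_n(\nI\lambda(L_n))^{-2}<\infty$.
\item[(ii)] $\E[e^{t_0|Y|}\mid X]$ is bounded for some $t_0>0$, and $\sum_n e^{-c\nI\lambda(L_n)}<\infty$ for all $c>0$.
\item[(iii)] $\E[|Y|^q]<\infty$ for some $q>2$, and $\nI\lambda(L_n)^2\to\infty$.
\end{enumerate}
\end{thm}

Theorem 2.6(i) of \cite{BL} states $\E[Y^4]<\infty$ as its moment condition, but its proof uses the leafwise bound in (i). Example~\ref{ex:four} shows that $\E[Y^4]<\infty$ is not enough in general. It is enough when the leaf volumes do not increase, by part (b) below. Part (a) contains Theorem 2.6(ii) of \cite{BL} as stated.

\begin{cor}[Strong consistency under the original moment conditions]\label{cor:strong}
Let Assumptions~\ref{a:cov} and \ref{a:hon} hold, and let $\diam L_n\to0$ a.s. Then $T_n(x)\to\mu(x)$ a.s.\ in both of the following cases.
\begin{enumerate}
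\item[(a)] For each $t$ in a neighbourhood of zero, $\kappa_z(t)=\E[e^{tY}\mid X=z]$ is finite and continuous in $z\in[0,1]^d$, and the series in \textup{(ii)} converges a.s.\ for all $c>0$.
\item[(b)] $\mu$ is continuous at $x$, $\E[Y^4]<\infty$, and a.s.\ the series in \textup{(i)} converges and $\lambda(L_n)$ is nonincreasing.
\end{enumerate}
\end{cor}

\subsection{Uniform consistency}

Let $v_n=\min_{L\in\mathcal P_n}\lambda(L)$ and $\Delta_n=\max_{L\in\mathcal P_n}\diam L$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]^d$.

\begin{thm}[Uniform consistency]\label{thm:unif}
Let Assumptions~\ref{a:cov} and \ref{a:hon} hold, and let $\mu$ be continuous.
\begin{enumerate}
\item[(i)] If $\Delta_n\toP0$ and $\nI v_n^2\toP\infty$, then $\|T_n-\mu\|_\infty\toP0$.
\item[(ii)] If $\Delta_n\to0$ and $\nI v_n^2\to\infty$ a.s., and $\E[|Y|^q]<\infty$ for some $q>2$, then $\|T_n-\mu\|_\infty\to0$ a.s.
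\end{enumerate}
\end{thm}

Theorem 2.7 of \cite{BL} is the following special case.

\begin{cor}[Uniform consistency under the original conditions]\label{cor:unif}
Let Assumptions~\ref{a:cov} and \ref{a:hon} hold, let $f$ and $\mu f$ be Lipschitz, and let $\E[e^{tY}]$ be finite for $t$ near zero. Given a positive sequence $(M_n)$ and $t,c>0$, put
\[
\alpha_n=\frac{e^{-tM_n}}{v_n},\qquad
\beta_n=\max\Big\{\Big(\frac{v_n\sqrt{\nI}}{M_n}\Big)^{4d},1\Big\}e^{-c\nI v_n^2/M_n^2}.
\]
If $\Delta_n,\alpha_n,\beta_n\toP0$ for all $t,c>0$, then $\|T_n-\mu\|_\infty\toP0$. If $\Delta_n\to0$ and $\sum_n(\alpha_n+\beta_n)<\infty$ a.s.\ for all $t,c>0$, then $\|T_n-\mu\|_\infty\to0$ a.s.
\end{cor}

\section{Bootstrapping and random forests}\label{sec:boot}

\subsection{Bootstrap assumptions}

The scheme of \cite{BL} reweights $\mathcal I$ and $\mathcal J$ independently. The weights on $\mathcal J$ affect only the partition, so Assumption~\ref{a:hon} already allows for them.

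\begin{asm}[Bootstrap weights]\label{a:boot}
For each $n$, the weights $W_1,\dots,W_{\nI}$ are nonnegative and exchangeable, with mean $w_n\in(0,\infty)$. The array of all weights is independent of the prediction sequence and the partitions taken together.
\end{asm}

Write $\Wt_i=W_i/w_n$. The bootstrap tree is
\[
T_n^*(x)=\frac{\sum_{i\le\nI}W_i\ind_L(X_i)Y_i}{\sum_{i\le\nI}W_i\ind_L(X_i)},\qquad x\in L\in\mathcal P_n .
\]
A forest is the average of a fixed number of such trees, so it inherits each form of convergence below from them.

\subsection{Weak consistency}

The next result gives Theorem 3.6 of \cite{BL}, with (I) understood as above. The $L^r$ convergence was left open there.

\begin{thm}[Weak and $L^r$ consistency of a bootstrap tree]\label{thm:bweak}
Let Assumptions~\ref{a:cov}, \ref{a:hon} and \ref{a:boot} and condition \textup{(I)} hold. If $\E[W_1^2]=O(w_n)$, $\E[\Wt_1\Wt_2]\to1$ and $\nI w_n\lambda(L_n)\toP\infty$, then $T_n^*(x)\toP\mu(x)$. If $\E[|Y|^q\mid X]$ is bounded, the convergence also holds in $L^r$ for $1\le r<q$.
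\end{thm}

\subsection{Strong consistency}

Call the weights \emph{negatively dependent} if
\begin{equation}\label{eq:nd}
\E\prod_i g_i(W_i)\le\prod_i\E g_i(W_i)
\end{equation}
whenever the functions $g_i\ge0$ are all nondecreasing or all nonincreasing. This holds for negatively associated weights, which include independent weights and those of subsampling with or without replacement \cite{JP}.

\begin{thm}[Strong consistency of a bootstrap tree]\label{thm:bstrong}
Let Assumptions~\ref{a:cov}, \ref{a:hon} and \ref{a:boot} hold, and let $\mu(L_n)\to\mu(x)$ a.s. Then $T_n^*(x)\to\mu(x)$ a.s.\ in both of the following cases, where the conditions on the leaves are to hold a.s.
\begin{enumerate}
\item[(i)] $\sum_i\Wt_i=\nI$, $\sup_n\E_{L_n}[Y^4]<\infty$, and
\[
\sum_n\bigg(\frac{\E[\Wt_1^4]}{(\nI\lambda(L_n))^3}+\frac{\E[\Wt_1^2\Wt_2^2]}{(\nI\lambda(L_n))^2}\bigg)<\infty .
\]
\item[(ii)] The weights are negatively dependent, $\sum_ne^{-c\nI w_n\lambda(L_n)}<\infty$ for all $c>0$, and there are $t_0,A>0$ such that for all $n$,
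\begin{equation}\label{eq:wmgf}
\E\big[e^{t_0W_1(1+|Y_1|)}-1\mid X_1\big]\le Aw_n .
\end{equation}
\end{enumerate}
\end{thm}

Part (i) is Theorem 3.11(i) of \cite{BL}, corrected as for a single tree. Part (ii) replaces their Theorem 3.11(ii), whose proof treats exchangeable weights as independent and whose statement fails by Example~\ref{ex:weights}. Besides adding \eqref{eq:nd}, we have replaced their moment generating function conditions by \eqref{eq:wmgf}, which is uniform in $n$. For subsampling without replacement, \eqref{eq:wmgf} is just the moment condition of Theorem~\ref{thm:strong}(ii).

\section{Proofs}\label{sec:proofs}

By Assumption~\ref{a:hon}, conditioning on the whole sequence of partitions does not change the law of the prediction data. We therefore derive all bounds for fixed leaves. By Fubini's theorem, it suffices to prove an almost sure statement for each deterministic sequence of partitions satisfying its hypotheses.

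\subsection{Proofs for Section~\ref{sec:tree}}\label{sec:treeproofs}

Fix $\delta\in(0,1]$. For a leaf $L$, put
\[
p=\PP(X\in L),\qquad k=\nI p\ge\varepsilon\nI\lambda(L),\qquad \xi=Y-\mu(L),\qquad \xi_i=Y_i-\mu(L).
\]
Then $\E_L[\xi]=0$, $\E_L[\xi^2]\le K$ and $|\mu(L)|\le\sqrt K$. Let $B(L)$ be the event that $L$ contains no prediction point or that $|T_n-\mu(L)|\ge\delta$ on $L$. Multiplying by the number of points in $L$ gives
\begin{equation}\label{eq:sign}
B(L)=\{S^+\ge0\}\cup\{S^-\ge0\},\qquad
S^\pm=\sum_{i\le\nI}Z_i^\pm,\qquad Z_i^\pm=\ind_L(X_i)(\pm\xi_i-\delta).
\end{equation}
Let $D(L)=\max_{i\le\nI}\ind_L(X_i)|\xi_i|$ be the largest residual in the leaf.

\begin{lem}[One leaf]\label{lem:leaf}
We have
\begin{equation}\label{eq:cheb}
\PP(B(L))\le\frac{4K}{\delta^2k}.
\end{equation}
If $t\in(0,1]$ and $M\in(0,\infty]$ satisfy $t\,\E_L[\xi^2e^{t\min(|\xi|,M)}]\le\delta$, then
\begin{equation}\label{eq:chern}
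\PP(B(L),\,D(L)\le M)\le2e^{-t\delta k/4}.
\end{equation}
In particular, \eqref{eq:chern} holds with $t=1/M$ whenever $eK/\delta\le M<\infty$.
\end{lem}

\begin{proof}
The sum $S^\pm$ has mean $-\delta k$ and variance at most $k(K+\delta^2)\le2Kk$. Chebyshev's inequality and \eqref{eq:sign} give \eqref{eq:cheb}.

For \eqref{eq:chern}, fix a sign and put $\eta=\min(\pm\xi,M)$, so that $\E_L[\eta]\le0$ and $|\eta|\le|\xi|$. The Taylor bound $e^u\le1+u+\frac12u^2e^{\max(u,0)}$ gives $\E_L[e^{t\eta}]\le1+t\delta/2\le e^{t\delta/2}$. On $\{D(L)\le M\}$, this truncation does not change $S^\pm$. Markov's inequality therefore yields
\[
\PP(S^\pm\ge0,\,D(L)\le M)\le\big(\E\,e^{t\ind_L(X)(\eta-\delta)}\big)^{\nI}
\le\big(1-p+pe^{-t\delta/2}\big)^{\nI}\le e^{-t\delta k/4},
\]
because $1-e^{-u}\ge u/2$ on $[0,1]$. Finally, for $t=1/M$ the expectation in the hypothesis is at most $eK$.
\end{proof}

Below, $k_n$ is the value of $k$ for $L=L_n$. In the almost sure statements, $\delta$ runs through $1,\frac12,\frac13,\dots$

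\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By \eqref{eq:cheb}, (II) and bounded convergence,
\[
\PP(|T_n(x)-\mu(L_n)|\ge\delta)\le\E\min\{1,4K/(\delta^2k_n)\}\to0 .
\]
Suppose that $\E[|Y|^q\mid X]\le K_q$ with $q>1$. By Jensen's inequality, $|T_n(x)|^q$ is at most the average of the $|Y_i|^q$ in the leaf. Conditioning on the covariates and the partition gives $\E|T_n(x)|^q\le K_q$. A sequence that converges in probability and is bounded in $L^q$ converges in $L^r$ for $r<q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We show that a.s.\ only finitely many of the events $B(L_n)$ occur.

(i) Since $k_n\to\infty$, for large $n$ we may take $M=1/t=k_n^{3/4}$ in \eqref{eq:chern}. A union bound and Markov's inequality give $\PP(D(L_n)>M)\le k_n\E_{L_n}[\xi^4]/M^4$. Hence
\[
\PP(B(L_n))\le2e^{-\delta k_n^{1/4}/4}+16\,\E_{L_n}[Y^4]\,k_n^{-2}=O(k_n^{-2}),
\]
and the Borel--Cantelli lemma applies.

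(ii) Since $|\xi|\le|Y|+\sqrt K$, the quantity $\E_L[\xi^2e^{t_0|\xi|/2}]$ is bounded uniformly in $L$. So \eqref{eq:chern} holds with $M=\infty$ and one small $t>0$ for all leaves. The resulting bounds $2e^{-t\delta k_n/4}$ are summable.

(iii) We prove more: if $\E|Y|^q<\infty$ with $q>2$, then
\begin{equation}\label{eq:all}
\text{a.s., for all large $n$, $B(L)$ occurs for no $L\in\mathcal P_n$ with $\lambda(L)\ge\nI^{-1/2}$.}
\end{equation}
There are at most $\sqrt{\nI}$ such leaves, and each has $k\ge\varepsilon\sqrt{\nI}$. Take $M=1/t=2\nI^{1/q}$ in \eqref{eq:chern}, with $n$ large. The probability that $B(L)$ and $D(L)\le M$ both hold for one of these leaves is at most
\[
2\sqrt{\nI}\,\exp\big(-\delta\varepsilon\,\nI^{1/2-1/q}/8\big),
\]
which is summable in $n$. Also $\sum_i\PP(|Y_i|^q>i)\le\E|Y|^q<\infty$. Thus a.s., for all large $n$, we have $\max_{i\le\nI}|Y_i|\le\nI^{1/q}$, and so $D(L)\le\nI^{1/q}+\sqrt K\le M$ for every leaf. The Borel--Cantelli lemma now gives \eqref{eq:all}.
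\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Let $\omega$ be the modulus of continuity of $\mu$. If no $B(L)$ with $L\in\mathcal P_n$ occurs, then $\|T_n-\mu\|_\infty\le\delta+\omega(\Delta_n)$ by \eqref{eq:bias}. There are at most $1/v_n$ leaves, so \eqref{eq:cheb} gives
\[
\PP\Big(\bigcup_{L\in\mathcal P_n}B(L)\Big)\le\E\min\Big\{1,\frac{4K}{\delta^2\varepsilon\,\nI v_n^2}\Big\}\to0 .
\]
This proves (i). In (ii), eventually every leaf has volume at least $\nI^{-1/2}$, and \eqref{eq:all} applies.
\end{proof}

This proves the three main theorems. The corollaries only require a comparison of hypotheses.

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
(a) For small $t_0>0$, the bound $\E[e^{t_0|Y|}\mid X=z]\le\kappa_z(t_0)+\kappa_z(-t_0)$ and compactness give the moment condition of Theorem~\ref{thm:strong}(ii). Moreover, as $t\downarrow0$,
\[
\Big|\frac{\kappa_z(t)-1}{t}-\mu(z)\Big|\le\frac t2\,\E[Y^2e^{t|Y|}\mid X=z]=O(t)
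\]
uniformly in $z$. So $\mu$ is continuous, and $\mu(L_n)\to\mu(x)$ a.s.\ by \eqref{eq:bias}.

(b) By monotonicity, the terms of the series with indices $n+1,\dots,2n$ add up to at least $1/(4n\lambda(L_n)^2)$. Hence $\nI\lambda(L_n)^2\to\infty$, and Theorem~\ref{thm:strong}(iii) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
The function $\mu=(\mu f)/f$ is continuous, and $Y$ has all moments. Since $\alpha_n\ge e^{-tM_n}$ and $\beta_n\ge e^{-c\nI v_n^2/M_n^2}$, both $M_n$ and $\nI v_n^2/M_n^2$ tend to infinity, in probability or a.s.\ respectively. So does $\nI v_n^2$, and Theorem~\ref{thm:unif} applies.
\end{proof}

\subsection{Proofs for Section~\ref{sec:boot}}

Identity \eqref{eq:sign} holds for $T_n^*$ with $Z_i^\pm$ replaced by $\Wt_iZ_i^\pm$, where a leaf counts as empty if its total weight is zero. Fix a sign and drop it from the notation. It remains to bound $\PP(S^*\ge0)$ for $S^*=\sum_i\Wt_iZ_i$, where $\E[Z_1]=-\delta p$ and $\E[Z_1^2]\le2Kp$.

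\begin{proof}[Proof of Theorem~\ref{thm:bweak}]
We have $\E[S^*]=-\delta k$ and $\E[(S^*)^2]\le2Kk\,\E[\Wt_1^2]+\delta^2k^2\,\E[\Wt_1\Wt_2]$. Therefore
\[
\PP(S^*\ge0)\le\frac{\Var S^*}{\delta^2k^2}\le\frac{2K}{\delta^2w_nk}\cdot\frac{\E[W_1^2]}{w_n}+\E[\Wt_1\Wt_2]-1 .
\]
For $L=L_n$ the right side tends to zero in probability. Conclude as for Theorem~\ref{thm:weak}, conditioning also on the weights in the moment bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bstrong}]
In both cases we show that $\PP(S^*\ge0)$ is summable for $L=L_n$.

(i) Put $\bar Z_i=Z_i-\E[Z_i]$. Then $\E[\bar Z_1^2]$ and $\E[\bar Z_1^4]$ are $O(p)$, uniformly in $n$. As $\sum_i\Wt_i=\nI$, we have $S^*=-\delta k+\sum_i\Wt_i\bar Z_i$. Given the weights, the last sum has independent centred terms, so
\[
\PP(S^*\ge0)\le\frac{\nI\E[\Wt_1^4]\E[\bar Z_1^4]+3\nI^2\E[\Wt_1^2\Wt_2^2]\E[\bar Z_1^2]^2}{\delta^4k^4}
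=O\bigg(\frac{\E[\Wt_1^4]}{k^3}+\frac{\E[\Wt_1^2\Wt_2^2]}{k^2}\bigg).
\]

(ii) Let $b=t_0/(1+\sqrt K)$ and $U=bW_1Z_1$. Then $|U|\le t_0W_1(1+|Y_1|)\ind_L(X_1)$, so $\E[e^{|U|}-1]\le Aw_np$ by \eqref{eq:wmgf}. For $s\in(0,1]$, the power series gives $e^{su}\le1+su+s^2(e^{|u|}-1)$. With $s=\min\{1,b\delta/(2A)\}$ and $t=sb$, we obtain
\[
\E\,e^{tW_1Z_1}\le1-t\delta w_np/2 .
\]
Now condition on the $Z_i$ and split the indices by the sign of $Z_i$. Apply the Cauchy--Schwarz inequality to separate the two groups, and \eqref{eq:nd} within each. This gives
\[
\E\big[e^{(t/2)\sum_iW_iZ_i}\mid Z_1,\dots,Z_{\nI}\big]\le\Big(\prod_i\E[e^{tW_iZ_i}\mid Z_i]\Big)^{1/2}.
\]
By the inequalities of Markov and Jensen and the independence of the $Z_i$,
\[
\PP(S^*\ge0)\le\big(\E\,e^{tW_1Z_1}\big)^{\nI/2}\le e^{-t\delta w_nk/4}.\qedhere
\]
\end{proof}

\section{Discussion and further work}\label{sec:disc}

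Under honesty, the supremum over $x$ of the stochastic error is a maximum over at most $1/v_n$ fixed sets. This is why the complexity of the class of all rectangles never enters. Neither the shape of the leaves nor the dimension is used in Lemma~\ref{lem:leaf}, so the proofs also apply to honest trees with oblique splits.

We have not revisited the verification in \cite{BL} of the leaf conditions for particular splitting rules. Nor do we claim that the hypotheses of Theorem~\ref{thm:bstrong}(ii) are the weakest repair of the original statement. It would be useful to know which exchangeable weights admit such an exponential bound.

\begin{thebibliography}{99}

\bibitem{AtheyImbens} S. Athey and G. Imbens. Recursive partitioning for heterogeneous causal effects. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016), 7353--7360.

\bibitem{BP} J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.

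\bibitem{BPSa} J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

\bibitem{BPSb} J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

\bibitem{BDL} G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. \emph{J. Mach. Learn. Res.} 9 (2008), 2015--2033.

\bibitem{BL} M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.

\bibitem{Breiman} L. Breiman. Random forests. \emph{Mach. Learn.} 45 (2001), 5--32.

\bibitem{CART} L. Breiman, J. Friedman, R. A. Olshen and C. J. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{Catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 1148--1185.

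\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{Fieller} E. C. Fieller. Some problems in interval estimation. \emph{J. Roy. Statist. Soc. Ser. B} 16 (1954), 175--185.

\bibitem{FukNagaev} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16 (1971), 643--660.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{Huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35 (1964), 73--101.

\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{MackSilverman} Y. P. Mack and B. W. Silverman. Weak and strong uniform consistency of kernel regression estimates. \emph{Z. Wahrsch. Verw. Gebiete} 61 (1982), 405--415.

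\bibitem{Talagrand} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22 (1994), 28--76.

\bibitem{WagerAthey} S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113 (2018), 1228--1242.

\end{thebibliography}

\appendix

\section{Additional results}\label{sec:app}

These examples explain the changes to the statements of \cite{BL}. None is used in the proofs above. In each, $X$ is uniform on $[0,1]$, the partitions are deterministic, and trees are indexed by $\nI=n\ge2$. The side lengths of $L_n$ tend to zero, $n\lambda(L_n)\to\infty$ and $\E[Y^2\mid X]=1$. Thus Assumptions 1--3 of \cite{BL} hold, also in their almost sure form.

\begin{ex}[Shrinking leaves do not control the bias]\label{ex:bias}
Let $Y=1$ if $X\le\frac12$ and $Y=-1$ otherwise. Take $x=\frac12$ and $h=n^{-1/4}/4$. Let $L_n=(\frac12-h,\frac12]$ for odd $n$ and $L_n=(\frac12-h,\frac12+h]$ for even $n$. Then $\mu(L_n)$ alternates between $1$ and $0$. By Theorem~\ref{thm:weak}, $T_n(x)$ has no limit in probability. This contradicts Theorem 2.3 of \cite{BL} for every version of $\mu$.
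\end{ex}

\begin{ex}[An unconditional fourth moment is not enough]\label{ex:four}
For $j\ge1$, let $h_j=j4^{-j}$ and $A_j=(1-h_j,1-h_{j+1}]$, so that $\lambda(A_j)\ge h_j/2$. Given $X=z\in A_j$, let $Y$ equal $j$ or $-j$ with probability $1/(2j^2)$ each, and $0$ otherwise. Elsewhere let $Y$ be a fair sign. Then $\mu=0$ and $\E[Y^4]\le1+\sum_jj^2h_j<\infty$.

Take $x=1$, with $L_n=(1-h_j,1]$ if $n=4^j$ and $L_n=(1-n^{-1/4},1]$ otherwise. Then
\[
\sum_n(n\lambda(L_n))^{-2}\le\sum_jj^{-2}+\sum_nn^{-3/2}<\infty,
\]
so the hypotheses of Theorem 2.6(i) of \cite{BL} hold.

Let $E_j$ be the event that $X_i\in A_j$ and $|Y_i|=j$ for some $4^{j-1}<i\le4^j$. These events are independent and $\PP(E_j)\ge1-e^{-3/(8j)}$, so a.s.\ infinitely many occur. The number $N_j$ of prediction points in $L_{4^j}$ is binomial with mean $j$. Hence $\PP(N_j>2j)\le4^{-j}\E[2^{N_j}]\le(e/4)^j$, and a.s.\ $N_j\le2j$ for all large $j$.

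Now condition on all the pairs $(X_i,|Y_i|)$. The signs of the nonzero responses are then independent and fair. If $E_j$ occurs and $N_j\le2j$, flipping one particular sign changes $T_{4^j}(x)$ by $2j/N_j\ge1$. So $|T_{4^j}(x)|\ge\frac12$ with conditional probability at least $\frac12$. This holds for infinitely many $j$, and the reverse Fatou lemma gives
\[
\PP\big(|T_n(x)|\ge\tfrac12\text{ for infinitely many }n\big)\ge\tfrac12 .
\]
The tree is therefore not strongly consistent.
\end{ex}

\begin{ex}[Exchangeability is not enough]\label{ex:weights}
Let $Y$ be a fair sign independent of $X$, and take $x=1$ and $L_n=(1-n^{-1/4},1]$. Draw the weights independently for each $n$ as follows. With probability $1-1/n$, all weights equal one. Otherwise $W_i=3^{-\pi(i)}$ for a uniform random permutation $\pi$ of $\{1,\dots,n\}$.

The weights are exchangeable and lie in $(0,1]$, and all their moments and mixed moments tend to one. Moreover $W_1Y_1$ is bounded and independent of $X_1$. So the hypotheses of Theorem 3.11(ii) of \cite{BL} hold.

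By the Borel--Cantelli lemmas, a.s.\ the second type of weights occurs infinitely often and $L_n$ is eventually nonempty. At such times, the largest weight in the leaf is at least twice the sum of the others. Hence $|T_n^*(x)|\ge\frac13$ infinitely often, although $\mu=0$.
\end{ex}

\end{document}
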